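# Peeling Beyond the BP Threshold on Left and Right Regular Graphs

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In [1], Vem, Janakiraman and Narayanan, building on [2], recover the support of a $K$-sparse signal using a bipartite graph whose variable nodes all have degree $l$ and whose check nodes all have degree $r$. They draw the graph at random and show that peeling succeeds with $\eta K$ check nodes once $\eta$ exceeds a threshold $\eta^{\rm BP}$. We ask whether this threshold is forced by the degrees or only by the random choice. One might expect it to be forced: density evolution sees only the degrees, and irregular designs and terminated spatial coupling both improve on it by giving up regularity.

The answer depends on the largest fraction $\rho$ of their neighbors that two check nodes share. If $\rho=o(1/\log K)$, every regular graph stalls exactly where the random one does. If $\rho$ may be a large constant times $1/\log K$, explicit regular graphs recover all but $o(K)$ entries down to the MAP threshold. For exact recovery, we construct regular graphs that beat $\eta^{\rm BP}$ for every $l\ge3$ and reach the MAP threshold for $l=3$. The same idea gives exactly $(3,6)$-regular LDPC codes that peel at every erasure probability below $0.4881$, compared with the usual $0.4294$.

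## II. System Model

The measurement matrix of [1] is $\mathbf H\boxplus\mathbf S$. The coding matrix $\mathbf H\in\{0,1\}^{R\times N}$ has column weight $l$ and row weight $r=lN/R$, and each check applies the bin detection matrix $\mathbf S$ to its $r$ variables. The number of measurements is $R$ times the number of rows of $\mathbf S$. As in [1, Sec. VI], we study the oracle based peeling decoder, which repeatedly removes a non-zero variable that is alone at one of its checks.

Fix $l\ge3$, $\delta\in(0,1)$ and $\eta>0$. A *regular sequence* is a sequence of such matrices with $K\to\infty$, $N\sim K^{1/\delta}$ and $R\sim\eta K$. The support is a uniformly random $K$-set. Equivalently, it is fixed and the columns are randomly permuted.

A *stopping set* is a set of variables that meets no check exactly once. The decoder leaves the largest stopping set in the support, which we call the *residual*. Recovery is *exact* if the residual is empty with high probability (w.h.p.), and *almost exact* if it has size $o(K)$ w.h.p. The *overlap* of $\mathbf H$ is
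$$\rho=\max_{u\ne v}|\mathcal N(u)\cap\mathcal N(v)|/r,$$
where $\mathcal N(u)$ is the set of variables at check $u$.

Write $g(u)=1-e^{-u}$, $P_2(u)=1-(1+u)e^{-u}$ and $\phi(a)=\int_0^a g^{-1}=a+(1-a)\ln(1-a)$. The BP and MAP thresholds are
$$\eta^{\rm BP}_l=\sup_{0<a<1}\frac{l\,a^{l-1}}{-\ln(1-a)},\qquad \eta_l^*=\sup_{0<a\le1}\frac{a^l}{\phi(a)}.$$

## III. Prior Work

The following two results are the benchmarks.

**Theorem 1** ([1]; see also [3]). *For $\eta>\eta_l^{\rm BP}$, the random left and right regular ensemble achieves exact recovery.*

**Theorem 2** ([5, Thm. 1.1]). *For $\eta>\eta_l^*$, there is a distribution on $l$-subsets of $\eta K$ checks such that $K$ independent samples can be peeled completely w.h.p.*

Theorem 2 uses spatial coupling [4]. Its decoding wave starts at a boundary of low-degree checks, so the graph is not right regular. Closing the chain into a circle restores regularity, but the wave then fails to start [5]. It is restarted in [6] by measures such as fixing some variables. We know of no earlier exactly regular family that beats $\eta^{\rm BP}$.

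In the other direction, density evolution is known to predict the core of random hypergraphs [3], and, under mild conditions, of inhomogeneous random graphs [7] and percolated dense graphs [8]. Theorem 5 below applies to arbitrary regular hosts under an overlap condition, and Theorem 6 shows that the condition is sharp.

We borrow several ideas. Lemma 9 is a version of the spatial integration argument of [9] (see also [10]). Two-dimensional coupling appears in [11], where it protects against bursts. Growth from a rare droplet, and the extraction of a witness of intermediate size, come from bootstrap percolation [12]. The subcriticality of late message changes is used for random graphs in [13].

## IV. Proposed Construction

The first construction has no boundary. Its decoding wave starts in a small disc that the support happens to miss.

**Definition 3** (Torus graph). Let $D=\{a\in\mathbb Z^2:|a|\le w\}$ and $m=|D|$. The checks are the pairs $(i,z)\in[k]\times\mathbb Z_n^2$. For every *center* $c\in\mathbb Z_n^2$ and every $(a_1,\dots,a_k)\in D^k$, there are $q$ variables joined to the checks $(i,c+a_i)$, $i\in[k]$.

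This graph has left degree $k$ and right degree $r=qm^k$. Two checks share at most $r/m$ variables, and three share at most $r/m^2$. Repeated columns of $\mathbf H$ are distinguished by $\mathbf S$.

The second construction imitates a boundary using checks of full degree. Suppose that two checks share almost all their variables. One check can then remove a shared variable, which frees the other to serve an outside variable. Stacking this device amplifies its effect.

**Definition 4** (Chain with towers). The parameters are integers $w,J,L,B$ with $L>4w$, and small rationals $\theta,\zeta$.

* *Chain.* For each part $i\in[l]$ and position $z\in[L]$ there is a group of $B$ checks. Each has $(1-\zeta)r$ chain sockets and $\zeta r$ sockets called *ports*. Take every $(c,a_1,\dots,a_l)\in\mathbb Z^{l+1}$ with all $|a_i|\le w$ and some $c+a_i\in[L]$. For each such tuple there are $(1-\zeta)rB/(2w+1)^l$ chain variables. Their $i$-th edge goes to group $(i,c+a_i)$ if $c+a_i\in[L]$, and is *dangling* otherwise.
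* *Bundles.* A bundle consists of $l-1$ checks and $(1-\theta)r$ *inner* variables joined to all of them. The other $\theta r$ sockets of each check are ports.
* *Towers.* Layer $0$ of tower $i$ consists of the $B_0=LB$ chain checks of part $i$. Layer $j\in[J]$ consists of $B_j$ bundles, whose inner variables send their remaining edge to ports of layer $j-1$. The dangling $i$-th edges go to ports of layer $J$.

Edges are matched to the prescribed sockets uniformly at random.

Each part has $\kappa(1-\zeta)rB$ dangling edges, where $\kappa$ depends only on $w$ and $l$. All sockets are filled when
$$(l-1)\theta B_J=\kappa(1-\zeta)B,\qquad (l-1)\theta B_{j-1}=(1-\theta)B_j\ \ (j\ge2),\qquad \zeta LB=(1-\theta)B_1 .$$
These equations determine the ratios $B_j/B$ and give $\zeta=O(1/L)$ for fixed $w,J,\theta$. All counts are integers when $B$ and $r$ are multiples of a suitable constant. The graph is simple and exactly $(l,r)$-regular.

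## V. Improved Bounds

**Theorem 5** (Small overlap). *Consider any regular sequence.*

*(a) If $\rho\ln K\to0$ and $\eta<\eta_l^{\rm BP}$, the residual has $(y^l+o(1))K$ variables w.h.p., where $y>0$ is the largest solution of $y=g(ly^{l-1}/\eta)$.*

*(b) If $\rho\to0$, almost exact recovery holds for $\eta>\eta^{\rm BP}_l$ and fails for $\eta<\eta_l^*$.*

**Theorem 6** (Overlap of order $1/\log K$). *For every $\eta>\eta_l^*$ there are a constant $C$ and a regular sequence of torus graphs with $\rho\le C/\ln K$ that achieves almost exact recovery.*

Thus, under a vanishing upper bound on the overlap, the best threshold is $\eta^{\rm BP}_l$ when the bound is $o(1/\log K)$, and $\eta_l^*$ when it is $\omega(1/\log K)$. The pruned graphs have the same local limit in both cases.

Let $\lambda_0=\inf_{u>0}u/P_2(u)\approx3.351$, and put
$$\eta_3^\circ=\eta_3^*,\qquad \eta_4^\circ=4/\lambda_0,\qquad \eta_l^\circ=\tfrac{l}{l-1}\,\eta_{l-1}^*\quad(l\ge5).$$

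**Theorem 7** (Exact recovery). *For every $\eta>\eta_l^\circ$ there is a regular sequence that achieves exact recovery.*

We have $\eta_l^\circ<\eta_l^{\rm BP}$ for all $l\ge3$ (Sec. VII). As $l$ grows, $\eta_l^\circ\to1$ while $\eta_l^{\rm BP}\to\infty$.

## VI. Proofs

### A. Local exploration

Give each variable an independent Poisson$(\lambda/r)$ number of marks. Call it *active* if it has a mark, and let $G$ be the active set. W.h.p., $G$ can be coupled to contain the support if $\lambda>l/\eta$, and to be contained in it if $\lambda<l/\eta$. The residual is monotone in the support, so it suffices to study $G$.

Let $G_t$ be what remains after $t$ parallel rounds of peeling. Declare every check-to-variable message $(v\to f)_0$ erased. Declare $(v\to f)_t$ erased if some active $f'\ne f$ at $v$ has $(u\to f')_{t-1}$ erased for all its checks $u\neq v$. By induction, an active $f$ lies in $G_t$ exactly when all its incoming messages at time $t$ are erased.

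Given a set $F$ of variables, let $\xi_t(v)$ indicate the same condition with $f'\notin F$ in place of $f'\ne f$.

Let $\mathcal T_v$ be the tree rooted at $v$ in which each check draws fresh Poisson marks on its $r$ variables, and each mark leads to the other checks of that variable. On this tree $\Pr(\xi_t=1)=y_t$, where $y_0=1$ and $y_{t+1}=g(\lambda y_t^{l-1})$.

Condition on $F$ being active. Let $V$ be a set of checks that includes those of $F$, and declare them *seen*. Fix a depth and a cap $\Delta$, and explore breadth first from roots in $V$, one root after another.

At each check, reveal the unrevealed marks outside $F$ one at a time, in the order of independent uniform labels. Mix in independent dummy marks that restore the intensity of every variable at this check to $\lambda/r$. The exploration from $v$ then generates an initial part of a fresh copy of $\mathcal T_v$. The checks of each generated variable become seen.

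Abort the exploration if its tree exceeds $\Delta$ checks (*overflow*), or if a generated variable contains a previously seen check other than its parent (*collision*). Later roots contained in a colliding variable are *spoiled* and skipped. Every dummy mark causes a collision. Hence a completed exploration gives the true neighborhood of its root, and the true values of $\xi_t$ up to the chosen depth.

**Lemma 8.** *Given the past, an exploration has a collision with probability at most $\lambda\rho\Delta(\Delta+l)|V|$.*

*Moreover, fix $T$ and $\nu\in(0,1)$, and suppose $\rho|V|\to0$. For some roots $v\in V$, let $E_v$ be a condition on $\xi_1(v),\dots,\xi_T(v)$ that has probability $p_v$ on the tree. Then, for large $K$,*
$$\Pr\Big(\bigcap_vE_v\Big)\le\prod_v(p_v+\nu).$$

*Proof:* At most $\Delta$ checks are processed in one exploration, and at most $(\Delta+l)|V|$ are ever seen. The variables common to two checks have total intensity at most $\lambda\rho$. This gives the first claim.

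Choose $\Delta$ so that overflow has probability at most $\nu/2$. Put $Y_v=p_v+\nu$ for a spoiled root. For any other root, put
$$Y_v=\mathbf 1[\mathcal T_v\text{ satisfies }E_v\text{ or overflows}]+\nu^{-l}\,\mathbf 1[\text{collision}].$$
A collision spoils fewer than $l$ roots, so $\prod Y_v\ge1$ on $\bigcap E_v$. For large $K$, each $Y_v$ has conditional mean at most $p_v+\nu$. ∎

### B. Proof of Theorem 5

Let $y=\lim y_t$ and suppose $\rho\to0$. By Lemma 8, the neighborhoods of two random variables, or of two random checks, are asymptotically independent trees. Hence, for fixed $T$, in probability,
$$|G_T|/R\to\lambda y_T^l/l. \tag{1}$$
Likewise, the fraction of checks meeting $G_T$ is at most $P_2(\lambda y_{T-1}^{l-1})+o(1)$, and $P_2(\lambda y_{T-1}^{l-1})\to\phi(y)$ as $T\to\infty$.

The function $-\ln(1-a)/a^{l-1}=\sum_{j\ge1} a^{j-l+1}/j$ is strictly convex in $\ln a$. For $\lambda>l/\eta^{\rm BP}_l$ it therefore equals $\lambda$ at exactly two points. The larger is $y$, and the derivative there is positive. This says that $y$ is continuous in $\lambda$ and that
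$$\sigma:=(1-y)\lambda(l-1)y^{l-2}<1. \tag{2}$$

*Part (b).* If $\lambda<l/\eta_l^{\rm BP}$, then $y=0$ and (1) applies. If $\lambda>l/\eta_l^*$, the function $\phi(a)-\lambda a^l/l$ takes a negative value, and the sign pattern of its derivative places its minimum at $y$. Each removal empties a different check. So the residual has at least $(\lambda y^l/l-\phi(y)-o(1))R=\Omega(K)$ variables.

*Part (a).* The upper bound follows from (1). For the lower bound, take $l/\eta_l^{\rm BP}<\lambda<l/\eta$. Fix $\chi\in(1,1/\sigma)$, a small $\nu>0$, and $T$ with $y_T-y\le\nu$. Put $s=\lceil2\ln K/\ln \chi\rceil$.

Call a variable *late* if it lies in $G_T$ and is eventually removed. We show that few variables are late.

**Witnesses.** For each late $f$, choose as its *pivot* a check at which it is alone when removed. The *children* of $f$ are the other variables of $G_T$ at its pivot. They are late, are removed earlier than $f$, and have different pivots. The *closure* of $f$ consists of $f$ and its descendants.

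A *witness* is a check $v_0$ together with the union $F$ of the closures of some late variables at $v_0$ whose pivots differ from $v_0$. Every closure is a witness for a suitable $v_0$.

If some closure has more than $s$ elements, there is a witness with $s\le|F|\le2s$. To see this, take the earliest removed variable with such a closure, and add the closures of its children one at a time.

Every witness has two properties.

1. A check $u$ that lies in exactly one variable $f\in F$ has $\xi_T(u)=1$, because $f\in G_T$.
2. The pivot $v$ of any $f\in F$ has $\xi_{T+1}(v)=0$. Otherwise some active $f'\notin F$ at $v$ receives erasures at time $T$ from all its other checks. It also receives one from $v$, because of $f$. Then $f'\in G_T$ is a child of $f$, a contradiction.

**Probability of a pattern.** Encode a witness by an ordered spanning tree of the child relation, rooted at $v_0$. Each variable contains its *entry* check, which is $v_0$ or the pivot of its parent, and has its own pivot among its other $l-1$ checks. Call such a labeled tree a *pattern*. We count all orderings, with weight $1/j!$ for each node with $j$ children.

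List the variables of a pattern breadth first. Call a variable *stale* if one of its non-entry checks occurs in an earlier variable. To each non-entry check of each variable, assign the factor

* $y+2\nu$ if it is not the pivot;
* $2\nu$ if it is the pivot of a leaf;
* $1-y+\nu$ if it is the pivot of a non-leaf.

Consider a check other than $v_0$ that lies in no stale variable. It receives exactly one factor. In the first two cases it lies in only one variable of $F$. Properties 1 and 2 thus impose conditions whose tree probabilities are $y_T$, $y_T-y_{T+1}$ and $1-y_{T+1}$ in the three cases. Each is at most the assigned factor minus $\nu$.

Discard the conditions at all other checks. This loses at most $2l$ factors per stale variable, each of size at least $\nu$. Since $\rho s\to0$, Lemma 8 applies. A pattern with $|F|\le2s$ and $b$ stale variables therefore comes from a witness with probability at most
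$$(\lambda/r)^{|F|}\,\nu^{-2lb}\times(\text{product of all its factors}).$$

**Summation.** Given the earlier variables, there are at most $r$ choices for the next one, of which at most $2sl\rho r$ are stale. There are $l-1$ choices for its pivot. Apart from the pivot factor, each variable thus contributes at most
$$\beta=\lambda(l-1)(y+2\nu)^{l-2}(1+2sl\rho\,\nu^{-2l}).$$

Give each variable an extra weight $\chi$. The total weight of patterns with a given $v_0$ and one top variable is at most the least nonnegative solution of
$$Z=\chi\beta\,[\,2\nu+(1-y+\nu)(e^Z-1)\,].$$
By (2), $\chi\beta(1-y+\nu)$ stays below a constant less than $1$ when $\nu$ is small and $K$ is large. Hence $Z=O(\nu)$.

A witness with $s\le|F|\le2s$ now exists with probability at most $Re^Z\chi^{-s}=o(1)$. The expected number of late variables with closure of size at most $s$ is at most $RZ=O(\nu R)$. Combine this with (1) and Markov's inequality. Then let $\nu\to0$ and $\lambda\uparrow l/\eta$. ∎

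### C. An advancing front

For a probability measure $\omega$ on $[-1,1]$, let
$$\Psi_\omega\alpha=g\big(\lambda\,\omega*(\omega*\alpha)^{k-1}\big).$$

**Lemma 9.** *Let $k\ge3$, and suppose that $U(a)=\phi(a)-\lambda a^k/k$ is positive on $(0,1]$. Let $\omega$ have a bounded even density. For every small enough $\gamma>0$ there are $T_0$ and $\nu_0>0$ with the following property.*

*Let $\beta_0$ equal $\gamma$ on $(-\infty,0]$ and $1$ elsewhere. Let the distribution function of $\omega'$ be uniformly within $\nu_0$ of that of $\omega$, and put*
$$\beta_{t+1}=\min\{\beta_0,\max\{\gamma,\Psi_{\omega'}\beta_t+\nu_0\}\}.$$
*Then $\beta_{T_0}=\gamma$ on $(-\infty,2]$.*

*Proof:* First take $\omega'=\omega$ and $\nu_0=0$. The functions $\beta_t$ are nondecreasing in space and decrease with $t$ to a limit $\beta$. Put $a=\beta(+\infty)$.

The function $\Psi_\omega\beta$ is continuous, and the measure $d\beta$ is supported where $\beta(u+)=\Psi_\omega\beta(u)$. Convexity of $\phi$ and evenness of $\omega$ give
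$$\phi(a)-\phi(\gamma)\le\int g^{-1}(\beta(u+))\,d\beta(u)=\lambda\int(\omega*\beta)^{k-1}\,d(\omega*\beta)=\frac\lambda k(a^k-\gamma^k).$$
So $U(a)\le U(\gamma)$. But $U$ is positive on $(0,1]$ and strictly increasing near $0$. For small $\gamma$ this forces $a=\gamma$.

Choose $T_0$ with $\beta_{T_0-1}(4)\le2\gamma$. Then $\Psi_\omega\beta_{T_0-1}\le4\lambda\gamma^2\le\gamma/2$ on $(-\infty,2]$.

Replacing $\omega$ by $\omega'$ changes the convolution of a monotone $[0,1]$-valued function by at most $\nu_0$. Over $T_0$ steps the total perturbation is $O(\nu_0)$, which is below $\gamma/2$ for small $\nu_0$. ∎

### D. Proof of Theorem 6

**Lemma 10.** *Let $k\ge3$ and $1\le\lambda<k/\eta_k^*$. There is $c_0>0$ such that, on torus graphs with $n^2=\Theta(K)$, $m\to\infty$ and $m\le c_0\ln K$, the residual of $G$ has size $o(K)$ w.h.p.*

*Proof:* Measure distance in units of $w$, and locate each variable at its center. Write $\mathcal D(z,s)$ for the disc of radius $s$ about $z$.

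As $w\to\infty$, the projection of the uniform measure on $D/w$ converges to the semicircle law, uniformly over directions. Apply Lemma 9 to that law, with $\lambda\gamma\le1/e$. Put $h_0=2T_0^2+2$ and $h=2\lceil\sqrt{\ln m}\rceil$.

**A hole grows on the tree.** Delete the variables in $\mathcal D(z,h_0)$. Let $\alpha_t(p)$ be the tree probability that a check at site $p$ sends an erasure at time $t$. Then $\alpha_1=0$ on $\mathcal D(z,h_0-1)$. Also $\alpha_{t+1}\le\min\{\alpha_t,\Psi\alpha_t\}$, where $\Psi$ now averages over $D$.

Suppose $\alpha_t\le\gamma$ on $\mathcal D(z,s)$, with $s\ge h_0-1$. Let $z'$ lie at a distance in $(s,s+1]$ from $z$, in the direction of the unit vector $\mathbf e$. Put $u(p)=\langle p-z,\mathbf e\rangle-(s-1)$.

Since $(s-1)^2+4T_0^2\le s^2$, every $p$ within $2T_0$ of $z'$ with $u(p)\le0$ lies in $\mathcal D(z,s)$. Thus $\alpha_t\le\beta_0\circ u$ throughout the region that affects $z'$ during the next $T_0$ steps. As $u(z')\le2$, Lemma 9 gives $\alpha_{t+T_0}(z')\le\gamma$.

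After $O(h)$ steps, therefore, $\alpha_t\le\gamma$ on $\mathcal D(z,4h)$. Each further step squares the bound on $\lambda\alpha_t$ and loses $2$ in radius. So for some $T=O(h)$ and large $m$,
$$\alpha_T\le\exp(-2^{h/2})\le m^{-2}\quad\text{on }\mathcal D(z,3h). \tag{3}$$

**A hole grows in the graph.** Call $z$ *good* if, after deleting the variables in $\mathcal D(z,h_0)$, $T$ rounds of peeling remove every active variable in $\mathcal D(z,2h)$. This event depends only on variables within distance $O(h)$. It is preserved when variables are deleted.

Condition on a variable in $\mathcal D(z,2h)$ being active, and explore from its $k$ checks to depth $T$ with $\Delta=m^{1/10}$.

* The twentieth moment of the tree size is $e^{O(T)}=m^{o(1)}$, by Minkowski's inequality. So overflow has probability at most $m^{-2+o(1)}$.
* Two collisions occur with probability $O((\Delta^2/m)^2)=O(m^{-1.6})$.
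* A collision involving two seen checks besides the parent has probability $O(\Delta^3/m^2)=O(m^{-1.7})$.

Outside these events, at most two roots are aborted or spoiled. Since $k\ge3$, some exploration is completed. By (3), the variable survives $T$ rounds with probability $O(m^{-1.6})$. The disc contains $O(mh^2)$ active variables in expectation, so $z$ is good with probability $1-o(1)$.

**Good sites percolate.** Take a rectangular grid of sites with spacings between $h/2$ and $h$. Goodness has a bounded range of dependence on this grid, and its probability tends to $1$. By [14], such a field dominates independent site percolation with density tending to $1$. The Peierls argument then shows that, w.h.p., one connected set $\mathcal C$ of good sites contains all but an $o(1)$ fraction of the grid.

If $z$ is good and the residual avoids $\mathcal D(z,h_0)$, it also avoids $\mathcal D(z,2h)$. That disc contains the small discs of the neighbors of $z$. Hence a single empty small disc centered in $\mathcal C$ clears the grid cells of all sites of $\mathcal C$. The other cells form an $o(1)$ fraction of the grid, and by Cauchy–Schwarz they hold $o(K)$ active variables w.h.p.

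**A hole occurs in $\mathcal C$.** The small discs of the $K^{1-o(1)}$ grid sites are disjoint. They are empty independently, with a common probability at least $e^{-C_0m}$ for a constant $C_0$. Take $c_0=1/(2C_0)$. The number $W$ of empty discs is then binomial with mean tending to infinity.

Empty the small disc of a uniformly random grid site. The resulting law has density $W/\mathbb EW$ with respect to the original law, so their total variation distance is $o(1)$. The chosen site belongs to $\mathcal C$ w.h.p., and the deletion preserves goodness. The residual is therefore $o(K)$ w.h.p. under the modified law, and hence under the original one. ∎

For Theorem 6, take $k=l$ and $\max\{1,l/\eta\}<\lambda<l/\eta_l^*$. Choose $w,n,q$ so that $m\sim(c_0/2)\ln K$, $ln^2\sim\eta K$ and $n^2m^lq\sim K^{1/\delta}$. ∎

### E. Proof of Theorem 7 for $l\ge5$

Use a torus graph with $k=l-1$ and $ln^2\sim\eta K$. Add $n^2$ checks by partitioning the variables uniformly at random into classes of size $r$. The graph is $(l,r)$-regular.

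Since $\eta>\eta_l^\circ$, we may take $l/\eta<\lambda<k/\eta_k^*$. By Lemma 10, the torus checks alone leave a residual of size $o(K)$. It remains to exclude small stopping sets.

Split a stopping set into components connected through torus checks. Each component has at least two variables. The expected number of active components of size two is $O(K/m)$, since the two variables must share all their torus checks. The number of connected $j$-sets of variables is at most $N(ekr)^{j-1}$, so the expected number of active ones is at most $KC^j$.

For small $t>0$, the expected number of active $s$-sets that are stopping sets of the torus graph is thus at most
$$t^{-s}\exp\big(C'K(t^2/m+t^3)\big).$$

To be a stopping set for the added checks too, such a set must meet at most $s/2$ of them. This has probability at most
$$\binom{n^2}{\lfloor s/2\rfloor}\Big(\frac{s}{2n^2}\Big)^s\le(C''s/K)^{s/2}.$$

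Fix a large $A$ and put $t=A\sqrt{s/K}$. If $\nu$ is small in terms of $A$ and $K$ is large, the exponential is at most $e^s$ for all $s\le\nu K$. The expected number of nonempty stopping sets of these sizes is then at most $\sum_{s\ge2}(e\sqrt{C''}/A)^s=O(A^{-2})$.

Since $A$ is arbitrary, the residual is empty w.h.p. Averaging over the partition yields a deterministic sequence. ∎

### F. Proof of Theorem 7 for $l=3,4$

Use Definition 4, and choose $\max\{1,l/\eta\}<\lambda<\min\{\lambda_0,l/\eta_l^*\}$. Fix the parameters in the following order.

1. Take $\gamma$ as in Lemma 9, for $k=l$ and $\omega$ uniform on $[-1,1]$, with $\lambda^2\gamma\le1/4$. Take $w$ so large that the uniform measure $\omega'$ on $\{-w,\dots,w\}/w$ is admissible there.
2. Since $\lambda<\lambda_0$, the iterates of $p\mapsto P_2(\lambda p)$ starting at $1$ tend to $0$. Take $J$ so that the $J$-th iterate is at most $\gamma/2$.
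3. Take $\theta$ small, and then $L$ so large that $\zeta\le\min\{\theta,\nu_0/\lambda\}$.

Finally choose $B$ and $r$ so that $R\sim\eta K$ and $N\sim K^{1/\delta}$.

**Density evolution.** Contract each bundle to one node. Since $B,r\to\infty$, bounded neighborhoods in the active graph converge to a multitype Poisson tree. Chain checks and variables use the usual message rules. A bundle sends "known"

* to an inner variable, if all its other active variables send "known";
* through a port, if all its other active port variables, and all but at most one of its active inner variables, send "known".

No message on an edge of a stopping set ever becomes known. For the second rule, suppose that a stopping set uses exactly one port of a bundle. The check of that port forces an inner variable into the set. Another check of the bundle then forces a second inner variable.

Let $\alpha(z)$ be the limiting erasure probability of messages leaving chain checks at position $z$. Let $p_j$ be that of messages leaving ports of layer $j\ge1$, and put $p_0=\max_z\alpha(z)$. Then
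$$p_j\le P_2(\lambda p_{j-1})+l\lambda\theta. \tag{4}$$
Using only $p_0\le1$, we get $p_J\le\gamma$ for small $\theta$.

Extend $\alpha$ by the value $p_J$ outside $[L]$, and measure positions in units of $w$. Then $\alpha\le\max\{\gamma,\Psi_{\omega'}\alpha+\lambda\zeta\}$ everywhere. By Lemma 9, if $\alpha\le\gamma$ up to some position, the same holds $2w$ positions further. Hence $p_0\le\gamma$, and (4) gives $X:=\max_jp_j\le\gamma$.

Let $Y$ be the largest limiting erasure probability of a message entering a port. Union bounds in the message rules give
$$Y\le\lambda X+l\lambda\theta Y,\qquad X\le\lambda^2X^2+l\lambda\theta Y.$$
For small $\theta$ these imply $Y\le2\lambda X$, and then $X\le X/2$. So $X=0$, and the residual has size $o(K)$ w.h.p.

**Small stopping sets.** Put $\pi(v)=1/B_j$ for a node $v$ of layer $j$. Then $\sum_v\pi(v)=l(J+1)=:\Pi$.

Since $B_j/B_{j-1}\le2l\theta$, the expected number of active inner variables joining two given nodes $u,v$ is at most $\lambda\sqrt{2l\theta}\sqrt{\pi(u)\pi(v)}$. The expected number of active chain variables on $l$ given nodes is $O(K^{1-l/2})\prod\sqrt{\pi(v)}$. For $O(K)$ distinct variables these bounds multiply, up to a factor $2$ per edge, because each socket class has $\Theta(rK)$ members.

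Consider a stopping set with $a$ inner variables and $b$ chain variables, and put $s=a+b$. In the contracted graph it has $E=2a+lb$ edge endpoints, and no node occurs exactly once among them. Using $e^u-u\le e^{u^2}$, the sum of $\prod\sqrt{\pi(v)}$ over all such endpoint sequences is
$$E!\,[t^E]\prod_v\big(e^{t\sqrt{\pi(v)}}-t\sqrt{\pi(v)}\big)\le E!\inf_{t>0}t^{-E}e^{\Pi t^2}\le(e^2\Pi E)^{E/2}.$$

Also $E\le ls$ and $1/(a!\,b!)\le(2e/s)^s$. The expected number of these stopping sets is therefore at most
$$(C_1\sqrt\theta)^a\,\big(C_2\sqrt{s/K}\big)^b. \tag{5}$$
Here $C_1$ depends only on $l,\lambda,J$, and $C_2$ does not depend on $K$.

Sum (5) over $1\le s\le\nu K$ and let $\nu\to0$. The failure probability has limit superior at most $2C_1\sqrt\theta$. Since $J$ was fixed before $\theta$, we may let $\theta\to0$ sufficiently slowly with $K$. Averaging over the matchings completes the proof. ∎

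## VII. Numerical Results

The table evaluates the thresholds, in checks per non-zero entry.

| $l$ | Random regular graph, $\eta_l^{\rm BP}$ | Exact recovery, $\eta_l^\circ$ | Almost exact recovery, $\eta_l^*$ |
|---|---|---|---|
| 3 | 1.222 | 1.089 | 1.089 |
| 4 | 1.295 | 1.194 | 1.024 |
| 5 | 1.425 | 1.280 | 1.008 |
| 6 | 1.570 | 1.209 | 1.003 |
| 7 | 1.719 | 1.170 | 1.001 |

For $l>7$ we have $\eta_l^\circ<\eta_7^\circ$, while the choice $a=1-1/l$ gives $\eta_l^{\rm BP}\ge l/(e\ln l)>1.3$.

These are asymptotic thresholds. The constructions need very large $K$, and we do not obtain the $O(K^{-(l-2)})$ failure probability stated in [1].

## VIII. Extensions

The towers also work at fixed check degree. Put $\psi(q)=\Pr(\mathrm{Bin}(6,q)\ge2)$. The MAP erasure threshold of the $(3,6)$ ensemble is
$$\epsilon^*=\inf_{0<q\le1}\frac{\psi(q)}{2(1-(1-q)^5)^3}\approx0.48815.$$

**Theorem 11.** *For every $\epsilon<\epsilon^*$ there are simple, exactly $(3,6)$-regular graphs with $N\to\infty$ whose block error probability under peeling on the $\mathrm{BEC}(\epsilon)$ tends to zero.*

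*Proof:* A tower of height $0$ is a chain check with five chain sockets and one port. A tower of height $j$ consists of two checks $u,v$, six variables and seven towers of height $j-1$. Five of the variables are joined to $u$, to $v$ and to one lower port each. The sixth is joined to $u$ and to the two remaining lower ports. The free socket of $v$ is the new port.

Use the chain of Definition 4 with $l=3$, and give each dangling edge its own tower of height $J$. Take its $7^J$ chain checks from the corresponding part, so that every group devotes the same fraction $\zeta=O(1/L)$ of its checks to towers. Each group then has $(6-\zeta)B$ chain sockets.

A stopping set that uses a port of height $j\ge1$ contains two of the six variables at $u$, and each of these uses a lower port. Even with no help from the chain, the port erasure probabilities thus satisfy $p_j\le\psi(\epsilon p_{j-1})$, with $p_0=1$. The polynomial $\psi(q)/q$ has maximum less than $1.95$ on $[0,1]$, while $\epsilon<1/2$ and $\psi(q)\le15q^2$. So $p_j\to0$ doubly exponentially. With $C_J=5\cdot7^J$, we can therefore choose $J$ and an arbitrarily small $\gamma$ such that $p_J\le\gamma<1/C_J$.

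The proof of Lemma 9 applies unchanged to $g(u)=1-(1-u/6)^5$ and $\lambda=6\epsilon$. Here $\phi(g(6q))=\psi(q)$, so its hypothesis is $\epsilon<\epsilon^*$. Contract each tower to one node. For large $w$, and then large $L$, the argument of Sec. VI-F shows that the largest limiting erasure probability $X$ along any type of chain edge is at most $\gamma$.

A stopping set that meets a tower uses at least two of its $C_J+1$ outer sockets, by the branching just described. Each chain variable has two other edges, so $X\le C_JX^2$. Hence $X=0$, and the residual has $o(N)$ chain variables w.h.p.

The chain variables of any nonempty stopping set form a nonempty stopping set of the contracted graph, whose degrees are bounded. The count (5), with $a=0$ and $K$ replaced by $N$, excludes all such sets of size at most $\nu N$ w.h.p., for small $\nu$. ∎

We leave open whether exactly regular graphs can achieve exact recovery down to $\eta_l^*$ when $l\ge4$.
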